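\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}

\title{Sequential Cursed Equilibrium in a Class of\\ Infinite Games with Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen and Li proved that every finite game has a sequential cursed equilibrium. We extend their theorem to a class of games with compact metric action sets, continuous payoffs, absolutely continuous types, and a possibly infinite horizon. In this class, equilibrium can fail to exist. Once cheap talk and sunspots accompany the continuous moves, there is always a weak perfect cursed equilibrium. There is also a sequential cursed equilibrium, provided that no player makes a discrete move after observing a continuous one.
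\end{abstract}

\section{Introduction}\label{sec:intro}

Economists usually model prices, quantities, and valuations as real numbers. They often model relationships as having no last period. To use a solution concept in such models, we need to know when it has a solution.

\citet{CL} introduced sequential cursed equilibrium (SCE), which carries the cursed equilibrium of \citet{ER} over to extensive games. An SCE player learns from what she has seen, but forecasts each opponent as though his moves were unrelated to his information. The main theorem of \citet[Theorem 2.4]{CL} is that every finite game has an SCE. For infinite action sets they define only a weaker concept, weak perfect cursed equilibrium (WPCE). They give no existence theorem for that case, and they doubt that SCE itself extends in a simple way.

A small signaling game shows the difficulty. Nature picks $\theta\in\{-1,1\}$ with equal probability. Player 1 sees $\theta$ and chooses $x\in[-2,2]$. Player 2 sees $x$ and chooses $y\in[-1,1]$. The payoffs are
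\[
u_1=-(x-\theta+y)^2,\qquad u_2=-(y-\theta)^2 .
\]
A cursed player 1 treats $y$ as independent of $x$, so in state $\theta$ she plays $x_\theta=\theta-\E[y\mid\theta]$. If $x_1\neq x_{-1}$, then player 2 learns the state and plays $y=\theta$, which gives $x_1=x_{-1}=0$. If $x_1=x_{-1}$, then player 2 plays $y=0$, which gives $x_\theta=\theta$. Hence this game has no WPCE. The same mechanism defeats rational expectations equilibrium in \citet{Kreps}.

Now let player 1 attach a costless message to her action. She can play $0$ and announce $\theta$, and the contradiction disappears.

We show that this remedy works in a broad class of \textbf{continuous games}. Such a game has discrete moves, as in a finite game, and also \emph{variables} that take values in compact metric spaces. A variable chosen by a player may be observed, without noise, by any set of later movers. The horizon may be infinite. We require continuous payoffs, a joint density for types, and finite coarse sets in the discrete part of the game.\footnote{A coarse set collects the nodes across which a cursed opponent averages a player's behavior. Definition \ref{def:game} lists the assumptions in full.} Once a player has chosen a variable, nature's further moves must be public. The \textbf{talk extension} attaches a message to each variable of a player and a sunspot to each variable of nature. These are seen by exactly those who see the variable.

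We define SCE for these games, in a way that agrees with the original definition on finite games. Our main theorem has two parts. First, the talk extension of every continuous game has a WPCE. Second, it has an SCE if the game is \textbf{separated}, meaning that no player makes a discrete move after observing a variable. The equilibria are exact and use Borel strategies.

A finite game has no variables, so it is separated and equals its own talk extension. Thus the theorem contains that of Cohen and Li. At the other extreme, a continuous game in which every move is a variable is also separated. Table \ref{tab:results} summarizes the results.

\begin{table}[h]
\caption{$\checkmark$ means that an equilibrium always exists, and $\times$ that we give a counterexample.}\label{tab:results}
\begin{center}
\begin{tabular}{l|cc}
 & WPCE & SCE\\ \hline
Finite games \citep{CL} & $\checkmark$ & $\checkmark$\\
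Separated continuous games, with talk & $\checkmark$ & $\checkmark$\\
All continuous games, with talk & $\checkmark$ & $\times$\\
Separated continuous games, without talk & $\times$ & $\times$\\
Discrete games with an infinite coarse set & $\times$ & $\times$
\end{tabular}
\end{center}
\end{table}

The proof takes limits of finite approximations, and two things can be lost in the limit. One is information, because distinct actions may converge to the same action. Here cursedness helps. A cursed player does not expect anyone to react to her message, so she is willing to report what she knows. The other is correlation, because players may coordinate on ever finer details of what they jointly observe. \citet{MR} call this strategic entanglement. To reproduce it, we need a separate lottery for each set of variables, known just to those who know the whole set. We split each lottery into shares and let the messages and sunspots carry them.

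The closest earlier results concern Bayesian players. \citet{Manelli} showed that cheap talk restores sequential equilibrium in infinite signaling games. \citet{HRR} showed that public randomization restores subgame perfect equilibrium under almost perfect information. Truthful communication also yields existence in \citet{Radner} and \citet{JSSZ}. For multi-stage games with private information, \citet{MR} obtain $\varepsilon$-equilibria, whose finitely additive limits need not come from any strategy profile. \citet{GMP} obtain exact sequential equilibria when all observation is noisy, which excludes a perfectly observed continuum of actions. None of these results covers SCE, whose players hold misspecified forecasts and may be dynamically inconsistent. Our assumption on types comes from \citet{MW}, and our treatment of the horizon follows \citet{FL}. The cursed sequential equilibrium of \citet{FLP} is a different concept, which we do not study.

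Section \ref{sec:results} gives the definitions and the existence theorem. Section \ref{sec:examples} gives the remaining counterexamples, and Section \ref{sec:discussion} considers limitations. Appendix \ref{app:proofs} contains the proofs.

\section{Definitions and general results}\label{sec:results}

\subsection{Continuous games}

An \textbf{outline} is an extensive form of perfect recall with a finite set $N$ of players, a nature player $\lambda$, and finite action sets. Each node has finitely many predecessors, but plays may be infinite. The set $Z$ of plays carries the usual compact topology, in which plays are close if they share a long initial segment.

Two nodes of a player lie in the same \textbf{coarse set} if they offer the same actions and if, on the way to them, the player faced the same sequence of action sets and took the same actions. This is the partition constructed in \citet[Theorem 2.1]{CL}. Nature's coarse sets are singletons.

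We add a countable set $K$ of \textbf{variables}. Variable $k$ takes values in a compact metric space $X_k$, possibly finite, on which we fix a probability measure $\tau_k$ with full support. There are three kinds. The \textbf{types} form a finite set $K_0$, and nature draws them in a single move before the outline starts. A \textbf{choice} belongs to one player. A \textbf{shock} belongs to nature.

Each choice or shock $k$ is set at finitely many nodes of its owner, and at most once on any play. In the outline such a node has a single action, named $k$. In the game it has the action set $\{k\}\times X_k$. All other moves are \textbf{discrete}.

Each information set $J$ of a player in the outline comes with a finite set $O(J)$ of observed variables, each of which is set before every node of $J$. An information set of the game is a pair $I=(J,x_{O(J)})$. A player's coarse set in the game is then a coarse set of the outline together with the values of her own earlier choices. Nature's coarse sets in the game are single histories.

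\begin{definition}\label{def:game}
These data form a \textbf{continuous game} if the following hold.
\begin{enumerate}
\item Every coarse set of the outline is finite.
\item $O(J)$ contains all variables that the player observed or chose earlier. It is the same set $O(k)$ at every $J$ where the choice $k$ is set.
\item The types have a density $\psi$ with respect to $\bigotimes_{k\in K_0}\tau_k$.
\item Nature's discrete moves have fixed positive probabilities, and no choice or shock precedes them.
\item A shock $k$ set at node $h$ has a positive density $q_h$ with respect to $\tau_k$, jointly continuous in $x_k$ and the earlier variables. It is public: $k\in O(J)$ whenever $h$ precedes a node of $J$.
\item Each payoff $u_n$ is continuous on $Z\times\prod_k X_k$, and depends only on the play and the variables set along it, types included.
\end{enumerate}
The game is \textbf{separated} if $O(J)=\emptyset$ wherever a player makes a discrete move.
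\end{definition}

The \textbf{talk extension} replaces each $X_k$ by $X_k\times[0,1]$, and each $\tau_k$ by its product with Lebesgue measure. Payoffs and densities ignore the new coordinate. For a choice that coordinate is a message, and for a type or shock it is an independent sunspot. The talk extension is again a continuous game.

\subsection{Definition and existence of equilibrium}

A \textbf{strategy} is a Borel map from information sets to action distributions. A \textbf{conjecture} $\overline\sigma^I$ at an information set $I$ of player $n$ gives a strategy for every player and for nature, on the part of the game compatible with $I$. For $m\neq n$ this strategy depends only on $m$'s coarse set. The self-conjecture $\overline\sigma^I_n$ takes the actions that lead to $I$. The conjecture must reach $I$ with positive probability.\footnote{This is possible with a continuum of actions, because the conjecture at $I$ can put a point mass on each observed value.} An \textbf{assessment} is a strategy profile $\sigma$ together with a conjecture at each $I$. Conjectures about others must be jointly Borel in $I$ and the coarse set.

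An assessment is \textbf{locally rational} if two conditions hold at every information set $I$ of every player $n$. The self-conjecture maximizes $n$'s expected payoff conditional on $I$ against $\overline\sigma^I_{-n}$, and $\overline\sigma^I_n(I)=\sigma_n(I)$.

\begin{definition}
An assessment is \textbf{cursed-plausible} if the following holds for each outline information set $J$ of a player $n$, and each $F$ that is either the type draw or an outline coarse set of some $m\neq n$. Restrict the distribution of play under $\sigma$ to plays that pass through both $J$ and $F$. Then $n$'s conjectures at $J$ about $F$ are a version of the conditional distribution of the action at $F$, given $n$'s information set and the mover's coarse set in the game.
\end{definition}

\begin{definition}
An assessment is \textbf{cursed-consistent} if there is a sequence of cursed-plausible assessments, with profiles $\sigma^j$, such that
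\begin{enumerate}
\item at each $I$, the distributions $\sigma^j(I)$ have full support and all have the same null sets, and
\item every action distribution, in the strategies and in the conjectures, converges in total variation to its counterpart in the given assessment.
\end{enumerate}
\end{definition}

Requiring the same null sets prevents the trembles from testing different deviations at each step of the sequence. A \textbf{WPCE} is a locally rational, cursed-plausible assessment. An \textbf{SCE} is a locally rational, cursed-consistent assessment. For finite games without variables, these are the definitions of \citet{CL}. The two concepts remain nested.

\begin{proposition}\label{prop:nested}
In a continuous game, every cursed-consistent assessment is cursed-plausible. Hence every SCE is a WPCE.
\end{proposition}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a continuous game.
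\begin{enumerate}
\item The talk extension of $G$ has a WPCE.
\item If $G$ is separated, then its talk extension has an SCE.
\end{enumerate}
\end{theorem}

Here is the plan of the proof. We give each variable an independent random seed, and let each message report the seeds that its sender knows. Strategies and conjectures then become functions of overlapping finite sets of seeds. A fixed-point argument gives approximate equilibria on finite grids. A compactness lemma gives a limit that preserves all iterated conditional expectations, and hence preserves both Bayes' rule and the value of future information. Conjectures about very unlikely coarse sets may concentrate on vanishing sets of seeds, so we re-express them before taking the limit.

Two special cases are worth recording.

\begin{corollary}
Every game of perfect recall with finitely many players, finite action sets, finite coarse sets, fully mixed nature moves, and continuous payoffs has an SCE, even if its plays are infinite sequences of moves. No talk is needed.
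\end{corollary}

\begin{corollary}
Suppose that finitely many players receive types satisfying Clause 3 of Definition \ref{def:game}, and then move in a fixed finite or infinite order. Each move is chosen from a fixed compact metric space, after observing a fixed set of types and earlier moves. If recall is perfect and payoffs are continuous, then the talk extension, with a message at every move, has an SCE.
\end{corollary}

For instance, Part 2 of Theorem \ref{thm:main} covers signaling games, dynamic oligopoly with private costs, and discounted repeated games in which players see only their neighbors' actions. With shocks, it covers noisy public monitoring. Part 1 also covers bargaining in which a discrete acceptance of a continuous offer ends the game.

\section{Games without equilibria}\label{sec:examples}

The signaling game of Section \ref{sec:intro} is separated, so neither part of Theorem \ref{thm:main} holds without talk. The next example shows that finite coarse sets cannot be weakened to finite information sets.

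\begin{example}\label{ex:coarse}
Nature tosses a fair coin. Without seeing it, player 1 chooses \emph{yes} or \emph{no}. After heads, player 3 moves at once. After tails, player 2 decides at each date $t=1,2,\ldots$ whether to stop, without seeing player 1's action, and player 3 moves when she stops. Player 3 sees everything and chooses $L$ or $R$. All of his nodes form one infinite coarse set.

Player 3 gets $1$ for $L$ after heads, and $2^{-t}$ for $R$ after a stop at $t$. Player 1 gets $-1$ from (heads, yes, $L$) and $3$ from (heads, yes, $R$). Player 2 gets $2^{-t}(1_{\mathrm{no}}-\frac12-2^{-t})$ for stopping at $t$. All other payoffs are zero, so payoffs are continuous.

Suppose that there is a WPCE. Let $p$ be the probability of yes, and $s$ the probability that player 2 ever stops after tails. On the path of play, player 2 values a stop at $t$ at $2^{-t}(\frac12-p-2^{-t})$. If $p\geq\frac12$, this is always negative, so $s=0$. If $p<\frac12$, it is eventually positive and strictly decreasing, so $s=1$. Player 1 conjectures that player 3 plays $R$ with probability $s/(1+s)$, even after heads. Thus $s=0$ implies $p=0$, and $s=1$ implies $p=1$. Both cases are contradictory.\footnote{Proposition \ref{prop:nested} uses finite coarse sets. For games like this one, the SCE column of Table \ref{tab:results} refers to assessments that are cursed-plausible as well as cursed-consistent.}
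\end{example}

In this example, events in the far future have little effect on payoffs, but a large effect on a cursed forecast about the near future.

Our last example, a version of the market in \citet{Akerlof}, shows that Part 2 of Theorem \ref{thm:main} fails without separation.

\begin{example}\label{ex:lemons}
Player 1 sees a type $\theta$, uniform on $[0,1]$, and makes a discrete move, \emph{in} or \emph{out}. Out ends the game with zero payoffs. After in, player 2 chooses $y\in[0,1]$ without seeing $\theta$. The payoffs are then $y-\theta$ and $-(y-\theta)^2$.

Suppose that the talk extension has an SCE. Under each $\sigma^j$, player 2's conjecture about $\theta$ is absolutely continuous. So is its limit in total variation, and hence player 2 chooses a mean $\bar y>0$. By consistency, almost every type forecasts $\bar y$, and so enters exactly when $\theta<\bar y$. Proposition \ref{prop:nested} then gives $\bar y=\bar y/2$, a contradiction.
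\end{example}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} has several limitations.

First, talk matters for predictions as well as for existence. In the equilibria that we construct, whoever observes a choice also learns what its maker knew. The theorem does not say when a less revealing equilibrium exists.

Second, local rationality holds at every information set, but consistency disciplines conjectures only outside sets that are null under the trembles. Our trembles cover every discrete action and $\tau_k$-almost every value of each choice. The modeler may select $\tau_k$ to dominate any given finite measure on $X_k$. The trembles have full support in messages too, but false reports of seeds remain null.

Third, convergence in total variation is demanding. This strengthens Part 2 of the theorem, but it also drives Example \ref{ex:lemons}, where the natural belief is a point mass at $\theta=0$. We leave open whether separation can be dropped if conjectures need only converge weakly.

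Finally, we exclude noisy private signals about choices, so our class of games does not contain that of \citet{GMP}. With such signals, a player would need a posterior about nature at histories where her opponents' reports contradict each other. Our construction does not supply one.

\appendix

\section{Proofs omitted from the main text}\label{app:proofs}

We often use the randomization lemma: any Borel transition probability between standard Borel spaces can be realized as a Borel function of its argument and an independent uniform variable.

\subsection{Proof of Proposition \ref{prop:nested}}

Fix $J$ and $F$. Both are finite, so only a bounded number of moves matter. Let $\mu^j$ and $\mu$ be the laws of those moves under $\sigma^j$ and $\sigma$. By bounded convergence and induction on the number of moves, $\mu^j\to\mu$ in total variation. Let $\Lambda$ be a Borel set of actions at $F$, and let $\phi$ be a bounded Borel function of the information set and the coarse set. Plausibility of the $j$th assessment says that
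\[
\int_{J\text{ and }F\text{ reached}}\phi\cdot\big(1_\Lambda-\overline\sigma^{I,j}(\Lambda)\big)\,d\mu^j=0 .
\]
The integrands are uniformly bounded and converge pointwise, so the identity holds in the limit. \qed

\subsection{A compactness lemma}

Let $V_k=(\xi_k,\zeta_k)$, for $k\in K$, be independent \textbf{seeds}, where $\xi_k$ has law $\tau_k$ and $\zeta_k$ is an independent uniform variable on $[0,1]$. We write $\E$ and $\Pr$ for this law, and $\E_S$ for conditional expectation given $V_S=(V_k)_{k\in S}$.

Fix countably many compact metric spaces $C_i$ and finite sets $S_i\subseteq K$. A \textbf{list} $f=(f_i)$ consists of Borel functions $f_i(V_{S_i})\in C_i$. An \textbf{expression} is a rule $t$ that turns each list $f$ into a bounded random variable $t(f)$. Continuous real functions of finitely many $f_i$ and $\xi_k$ are expressions. So are continuous functions of finitely many expressions, and so is $\E_S t$ for any expression $t$ and finite $S$.

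\begin{lemma}\label{lem:compact}
For every sequence of lists $(f^j)$ there is a list $f$ such that, along a subsequence, $\E\, t(f^j)\to\E\, t(f)$ for every expression $t$.
\end{lemma}

The middle of the proof is the argument behind the representation theorem of \citet{Aldous} and \citet{Hoover}; see \citet{Kallenberg} and \citet{Austin}. The limit it produces is akin to the hypergraph limits of \citet{ES}. The last part uses the jointly controlled lotteries of \citet{AM}.

\begin{proof}
Start from countable dense sets of continuous functions, and close under rational polynomials and the operators $\E_S$. This gives countably many expressions that approximate every expression, uniformly over lists. Adjoin them, and the $\xi_k$, as further entries of each list. The entries then obey countably many identities. Some say that one entry is a continuous function of others. The rest have the form $f_{i'}=\E_S f_i$ with $S_{i'}\subseteq S$. An entry $\E_\emptyset t$ is a number. It suffices to find a list that obeys the same identities, has $\xi_k$ in the entry for $\xi_k$, and has the limits of these numbers in the corresponding entries.

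\emph{A limit array.} Take independent copies $V_k^0,V_k^1,\ldots$ of every seed. For $\nu\in\{0,1,\ldots\}^{S_i}$, put $Y^j_{i,\nu}=f^j_i((V_k^{\nu_k})_{k\in S_i})$. These arrays lie in a compact metric space, so a subsequence converges in law to an array $Y$. The law of $Y$ is unchanged if we apply an injection to the indices of each $k$. For finite $S$, let $Y[S]$ be the subarray of entries with $\{k:\nu_k=0\}\subseteq S$.

The continuous identities pass to the limit. If $f^j_{i'}=\E_Sf^j_i$, then $Y^j_{i,0}-Y^j_{i',0}$ is orthogonal to every continuous function of $Y^j[S]$. Therefore
\begin{equation}\label{eq:array}
Y_{i',0}=\E\big[Y_{i,0}\mid Y[S]\big].
\end{equation}

\emph{Conditional independence.} Fix $S\neq\emptyset$. Let $\mathcal A$ be generated by the $Y[T]$ with $T\not\supseteq S$, and let $\mathcal B\subseteq\mathcal A$ be generated by those with $T\subsetneq S$. Let $\phi$ be a bounded function of finitely many entries of $Y[S]$, whose indices are at most $L$. For each $k\notin S$, apply the injection that fixes $1,\ldots,L$, sends $0$ to $L+1$, and raises all other indices by one. This leaves $\phi$ unchanged and maps the entries generating $\mathcal A$ to $\mathcal B$-measurable entries. Hence $\|\E[\phi\mid\mathcal A]\|_2\leq\|\E[\phi\mid\mathcal B]\|_2$, and the two conditional expectations coincide. So $Y[S]$ is independent of $\mathcal A$ given $\mathcal B$.

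Enumerate the finite subsets of $K$ so that each set comes after its proper subsets. By the randomization lemma, we can generate each $Y[S]$ in turn from $(Y[T])_{T\subsetneq S}$ and a new independent uniform variable $U_S$. Then $Y_{i,0}$ is a function of $(U_T)_{T\subseteq S_i}$. For any $S$, it is also a function of $Y[S]$ and $(U_T)_{T\not\subseteq S}$. Thus \eqref{eq:array} remains true if we condition on $(U_T)_{T\subseteq S}$ instead. By Fubini's theorem, we can fix $U_\emptyset$ at a value for which all the identities hold.

\emph{Shares.} Give each $k$ a vector $\Theta_k=(\Theta_{k,T})_{T\ni k}$ of independent uniform variables, and set
\[
U_T=\sum_{k\in T}\Theta_{k,T}\pmod 1 .
\]
The $U_T$ are independent and uniform. Given $\Theta_S$, those with $T\subseteq S$ are known, and the others are still independent and uniform. So the entries are functions of $\Theta_{S_i}$, and the identities hold when we condition on $\Theta_S$.

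Finally, the entry for $\xi_k$ is a function of $\Theta_k$, and it has law $\tau_k$ by the identities with $S=\emptyset$. Use $\zeta_k$ to draw $\Theta_k$ from its conditional law given that this entry equals $\xi_k$. Then $\Theta_k$ is a function of $V_k$, and the identities hold when we condition on $V_S$.
\end{proof}

Along the subsequence, write $t^j\rightsquigarrow t$ for integrable random variables if, for each $\varepsilon>0$, some expression $s$ satisfies
\[
\limsup_j\E|t^j-s(f^j)|\leq\varepsilon\quad\text{and}\quad\E|t-s(f)|\leq\varepsilon .
\]
This relation is preserved by linear combinations, by the operators $\E_S$, by continuous functions of uniformly bounded sequences, and by products of two sequences of which one is uniformly bounded. It implies convergence of means and joint convergence in law.

A cursed player treats her opponents as independent, so we also need independent copies of the seeds. Fix a finite set $R$. Let $V^m$, for finitely many $m$, be copies of $V$ that agree on $R$ and are otherwise independent.

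\begin{lemma}\label{lem:copies}
Build $t$ from expressions evaluated at single copies, using continuous functions and conditional expectations given collections $(V^m_{R\cup T_m})_m$ with each $T_m$ finite. Then $\E_R t$ is a limit of expressions, uniformly over lists.
\end{lemma}

\begin{proof}
Finite sums of products $\prod_m t_m(V^m)$ of expressions form an algebra. The conditional expectations act factor by factor, so they preserve this algebra. By the Weierstrass theorem and induction, $t$ is a uniform limit of its elements. Finally, $\E_R\prod_m t_m(V^m)=\prod_m\E_Rt_m$ is an expression.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

There are six steps. Steps I and II describe strategies and conjectures in terms of seeds. Step III finds approximate equilibria. Step IV makes their conjectures uniformly integrable, and Step V takes a limit. Step VI verifies the equilibrium conditions. We treat both parts of the theorem together, and say where they differ.

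\subsubsection{Step I}

Put $O(k)=\emptyset$ for types and shocks. Call $S\subseteq K$ \textbf{closed} if it contains $O(k)$ for each $k\in S$. Let $S(k)$ be the closure of $\{k\}$. Its other members are set before $k$, so it is finite.

We enlarge the outline by replacing the single action at each choice node with finitely many \textbf{tags}. At a node of the enlarged tree, a player's \textbf{view} consists of her outline information set $J$ and the tags of the choices in $O(J)$. Her \textbf{cell} consists of her outline coarse set and the tags of her own earlier choices. The tags available at a cell $c$ are the views contained in $c$, and one further tag $*_c$ that will stand for a tremble. This defines the tags of each choice $k$ by induction on $|S(k)|$.

Views and cells are finite sets of nodes. A tag identifies its cell, and hence all earlier moves of its owner. We also count the type draw and each discrete node of nature as a cell. The type draw has a single move, and we denote its cell by $0$. Shock nodes are not cells.

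For a view $v$, let $S(v)$ be the closure of $O(J)$. For a cell $c$, let $S(c)$ be the closure of the set of variables that its owner set earlier. Let $S^+(c)$ be the closure after adding any variables set at $c$.

A \textbf{scheme} specifies a distribution $\alpha_v(V_{S(v)})$ over the discrete actions or tags at each view $v$. It also specifies a value $x_e(V_{S(k)})\in X_k$ for each tag $e$ of each choice $k$.

A scheme is played in the talk extension as follows. The seed of a type or shock is its realized value and sunspot. A player who sets $k$ at view $v$ draws $V_k$ and a tag $e\sim\alpha_v$. She plays $x_e$, with a message that encodes $(e,V_{S(k)})$ by a fixed Borel injection. We choose the injection so that the message lies in the $i$th rational subinterval of $[0,1]$ whenever $\zeta_k\in(2^{-i},2^{1-i}]$. This can be done using disjoint Cantor sets.

On the resulting plays, a player at $v$ does know $V_{S(v)}$. Her information set corresponds, by a Borel injection, to the pair $(v,V_{S(v)})$. Likewise, a coarse set corresponds to a pair $(c,V_{S(c)})$.

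For a node $h$, let $p_h$ be the product of $\psi$ and all move probabilities and shock densities on the way to $h$. If $\Lambda$ is an event concerning seeds set before $h$, then the probability that $h$ is reached and $\Lambda$ occurs is $\E[p_h1_\Lambda]$.

Fix a view $v$ of player $n$, and write $R=S(v)$. We suppress $v$ in much of the notation. Consider a cell $c$ of some $m\neq n$ that lies on a common play with $v$. For a move $e$ at $c$, let $H(c,e)$ be the finite set of first nodes by which $v$ has been reached and $e$ has been made at $c$. Define
\begin{equation}\label{eq:AB}
A_{c,e}=\E_{R\cup S^+(c)}\sum_{h\in H(c,e)}p_h,\qquad B_c=\sum_e\E_{R\cup S(c)}A_{c,e}.
\end{equation}
On plays through $v$ and $c$, we have $B_c>0$ almost surely. On those plays, given $V_{R\cup S(c)}$, the move at $c$ and the remaining seeds in $S^+(c)$ have conditional density $A_{c,e}/B_c$.

\subsubsection{Step II}

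A \textbf{forecast} at $v$ specifies, for each such $(c,e)$, a weight $r_{c,e}(V_{R\cup S^+(c)})\geq0$ with
\begin{equation}\label{eq:mass}
\sum_e\E_{R\cup S(c)}\,r_{c,e}=1 .
\end{equation}
At the cell $0$ we allow total mass less than one. If $c$ sets a choice $k$, the forecast also specifies a value $\bar x_{c,e}(V_{R\cup S^+(c)})\in X_k$, equal to $x_e$ if $k\in R$. The \textbf{Bayes forecast} is $r_{c,e}=A_{c,e}/B_c$ and $\bar x_{c,e}=x_e$.

Given $V_R$, a forecast with full mass describes coarse strategies for the others. Each $m\neq n$ has his own copy $V^m$ of the seeds, as in Lemma \ref{lem:copies}. He reads $c$ and $V^m_{S(c)}$ from his own earlier actions. He draws $e$ and the new seeds with density $r_{c,e}$. At a choice, he plays $\bar x_{c,e}$ and sends the message for $(e,V^m_{S(k)})$. Shocks before $v$ take their observed values, and shocks after $v$ have their true densities. Wherever this recipe is undefined, we use a fixed default action. By Step I, these strategies satisfy cursed-plausibility for the scheme if the forecast agrees with the Bayes forecast wherever $B_c>0$.

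Let $D^m_h$ be the product of the weights $r_{c,e}(V^m)$ over $m$'s moves before $h$, and let $D_h=\prod_{m\neq n}D^m_h$. By \eqref{eq:mass}, $\E_RD^m_h\leq1$. The conjectured probability of $n$'s information set is
\[
M_v=\sum_{h\in v}\E_RD_h\leq1 .
\]

Next we compute $n$'s best response. By uniform continuity, there are continuous payoffs $u^d_n$ that depend only on the types and the first $d$ moves, with $|u_n-u^d_n|\leq\varepsilon_d\to0$. Take $d$ larger than the depth of every node of $v$. No one is forecast to react to $n$'s messages, so we fix each of her later tags to be her view. A \emph{leaf} is a node after $v$ that has depth $d$ or is terminal at a smaller depth.

For a leaf $h$, let $\hat u_h$ be $u_n^d$ times the densities of the shocks between $v$ and $h$. We evaluate it at $n$'s own choices, at the values $\bar x(V^m)$ for other players, and at the values in $V^\lambda$ for nature. At a view $w$ equal to or after $v$, player $n$ knows $V_R$, and she knows $V^m_{S(k)}$ for each observed variable $k$ of each $m\neq n$. Let $\mathcal G_w$ be the $\sigma$-algebra generated by these seeds. Backward induction gives
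\begin{equation}\label{eq:bellman}
W(w,a,b)=\E\Big[\sum_hD_h\hat u_h+\sum_{w'}\max_{a'}W\big(w',a',(b,a)\big)\;\Big|\;\mathcal G_w\Big].
\end{equation}
Here $a$ is a discrete action or a point of $X_k$, and $b$ lists $n$'s actions since $v$. The first sum is over the leaves for which her last move is $a$ at $w$. The second is over her views that come next after that move and precede some leaf.

Let $Q_v(a)$ be the limit of $W(v,a,\emptyset)$ as $d\to\infty$. It is $M_v$ times the best conditional payoff from starting with $a$, and the error at depth $d$ is at most $\varepsilon_d$. Each $\hat u_h$ is uniformly continuous and $\E_RD_h\leq 1$. Hence $Q_v$ has a bound and a modulus of continuity that depend neither on $V_R$ nor on the forecast.

The best payoff is attained. At each later view, $W$ converges uniformly in $n$'s actions for almost all seeds, since the truncation error is at most $\varepsilon_d$ times the conditional mass of that view. Choose a Borel maximizer of the limit at each view. Following these maximizers for $d$ moves loses nothing, and later behavior changes the payoff by at most $2\varepsilon_d$. So following them forever is optimal.

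Define the \textbf{regret} of the scheme at $v$ by
\[
\Delta_v=\max_aQ_v(a)-\sum_a\alpha_v(a)Q_v(a)\quad\text{or}\quad\Delta_v=\max_aQ_v(a)-Q_v(x_v),
\]
according as the move at $v$ is discrete or a choice. In the second case $x_v$ is the value for the tag $v$.

\subsubsection{Step III}

Fix $j\geq2$. Partition each $X_k$ into finitely many Borel sets of diameter below $1/j$, and round each set to one of its points. We call these points the grid. Let $\xi^j_k$ be the rounded value of $\xi_k$.

To obtain $\psi^j$, average $\psi$ over products of partition elements, and mix the result with the constant density, putting weight $1/j$ on the latter. Obtain $q^j_h$ in the same way, averaging only over the current shock. Then $\psi^j\to\psi$ in $L^1$, and $q^j_h\to q_h$ uniformly. In the $j$th model we use the formulas of Steps I and II with these densities, and with rounded values of nature's variables. The modulus of continuity of $Q_v$ can be taken independent of $j$.

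The \textbf{record} $g_k$ of a type or shock is $\xi^j_k$. The record of a choice is the vector $(x_e)_e$ over all its tags, whose entries will be grid points. Let $\beta$ assign to each view $v$, and each value of $g_{S(v)}$, a fully mixed distribution $\beta_v$ over the discrete actions or the grid. We build a scheme from $\beta$ as follows.
\begin{enumerate}
\item At a discrete move, $\alpha_v=\beta_v(g_{S(v)})$.
\item At a choice, $\alpha_v$ selects the tag $v$ with probability $1-1/j$, and otherwise a uniformly random tag.
\item For a choice $k$, each tremble tag has value $\xi^j_k$. The values $x_v$ of the other tags are drawn independently from the distributions $\beta_v(g_{S(v)})$, using $\zeta_k$.
\end{enumerate}

For finite closed $S$, the conditional law of finitely many records given $V_S$ depends only on $g_S$, and is polynomial in $\beta$. Every set on which we condition in \eqref{eq:AB} and \eqref{eq:bellman} is closed. Also, every $p_h$ is positive, so $B_c>0$. Under the Bayes forecast, it follows that $Q_v(a)$ is a function of $g_R$. It is continuous in $\beta$ for the product topology, being a uniform limit of continuous functions.

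Map $\beta$ to the distributions proportional to $\exp(\ell_vQ_v(a))$. Choose $\ell_v$ so large that such a distribution always loses at most $1/j$ against the best discrete action or grid point. Since $Q_v$ is bounded, this map sends a countable product of compact convex sets of fully mixed distributions continuously into itself. The Schauder--Tychonoff theorem gives a fixed point, whose objects we mark with a superscript $j$. By the common modulus of continuity,
\begin{equation}\label{eq:regret}
\E\Delta^j_v\to0\quad\text{for every view }v.
\end{equation}

\subsubsection{Step IV}

For Part 2 only, we first rescale. In a separated game each $\alpha^j_v$ is constant. Thus $p^j_h$ is a constant $\omega^j_h$ times $\psi^j$ times shock densities. Divide $A^j_{c,e}$ and $B^j_c$ by
\[
\kappa^j_c=\sum_e\sum_{h\in H(c,e)}\omega^j_h ,
\]
and keep the same symbols. The Bayes forecast is unchanged. Now $B^j_c$ lies between two positive multiples of $\E_{R\cup S(c)}\psi^j$, with constants independent of $j$.

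In both parts, the sequence $A^j_{c,e}$ is uniformly integrable, because it is bounded by a multiple of $\E_{R\cup S^+(c)}\psi^j$. Moreover, if $c'$ is $c$ or an earlier cell of the same player, then
\begin{equation}\label{eq:monotone}
\E_{R\cup S(c')}B^j_c\leq C\,B^j_{c'}
\end{equation}
for some $C$ independent of $j$. In Part 1 this holds with $C=1$, since plays through $c$ pass through $c'$. In Part 2 it follows from the two-sided bound.

Pass to a subsequence along which each $B^j_c$ converges in law, say to $\nu_c$. Choose positive $\delta^j_c\to0$ slowly enough that $\Pr(B^j_c<\delta^j_c)\to\nu_c(\{0\})$. For a player's cell $c$, let $\Phi^j_c$ be the event that $B^j_{c'}<\delta^j_{c'}$ for $c'=c$ or for some earlier cell $c'$ of his. On this event the Bayes weights may concentrate, so we represent the same behavior differently.

Suppose that the records on $R\cup S(c)$ are $g$. Let $\pi(e,g'\mid c,g)$ be the probability, under the Bayes forecast, that the move is $e$ and the records on $R\cup S^+(c)$ are $g'$. The modified forecast carries substitute records $\bar g$ along each opponent's moves, starting from $g_R$.
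\begin{enumerate}
\item Outside $\Phi^j_c$, it uses the Bayes forecast and the true records.
\item On $\Phi^j_c$, it uses the weight $r^j_{c,e}=\pi(e\mid c,\bar g)\leq1$. If $c$ sets a choice $k\notin R$, it uses the new seed $V_k$ to draw the extended substitute records from $\pi(\cdot\mid c,\bar g,e)$. Otherwise there are no new records. At a choice $k$, the value $\bar x^j_{c,e}$ is the $e$-component of $\bar g_k$.
\item For nature it uses the Bayes forecast, except that the weight at the cell $0$ is zero when $B^j_0<\delta^j_0$.
\end{enumerate}

\begin{lemma}\label{lem:modified}
The modified forecast has the following properties.
\begin{enumerate}
\item It multiplies $Q^j_v$ by the indicator of $\{B^j_0\geq\delta^j_0\}$. In particular, \eqref{eq:regret} still holds.
\item The sequences $r^j_{c,e}$ and $D^{m,j}_h$ are uniformly integrable.
\item $r^j_{c,e}B^j_c-A^j_{c,e}$ and $B^j_c\operatorname{dist}(\bar x^j_{c,e},x^j_e)$ tend to zero in $L^1$.
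\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, ignore the change at the cell $0$, which contributes the indicator. Write $\bar g$ and $\bar g^+$ for the records carried before and after a player's move. Under either forecast, for any function $\phi$,
\begin{equation}\label{eq:same}
\E_{R\cup S(c)}\big[r_{c,e}\,\phi(\bar g^+)\big]=\sum_{g'}\pi(e,g'\mid c,\bar g)\,\phi(g').
\end{equation}
At a view $w$, consider the last choice $k$ of an opponent $m$ that $n$ observes. Its tag identifies all of $m$'s moves through $k$, and $\mathcal G_w$ reveals exactly $V^m_{R\cup S(k)}$ from his copy. Let $D^m_w$ and $\bar g^m_w$ be his weight product and records through $k$. If there is no such choice, take $1$ and $g_R$.

We claim that $W(w,a,b)$ is $\prod_{m\in N\setminus\{n\}}D^m_w$ times a function of $a$, $b$, the $\bar g^m_w$, and nature's observed seeds, and that this function is the same for both forecasts. The leaf terms of \eqref{eq:bellman} have the corresponding form. Maximization preserves the form, because the weights are nonnegative. Conditioning preserves it, by applying \eqref{eq:same} to each opponent's later moves in reverse order. So the claim follows by backward induction. At $w=v$, the weights in $D^m_v$ equal $\pi(e\mid c,g_R)$ under both forecasts, so the values agree.

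For the second claim, weights at nature's discrete cells are at most one. At any other cell, fix $\eta>0$. The weight is at most $1+A^j_{c,e}/\eta$, except on the event $\{\delta^j_c\leq B^j_c<\eta\}$. By \eqref{eq:mass}, its integral over that event is at most the probability of the event. The limit superior of this probability is at most $\nu_c((0,\eta])$, which tends to zero with $\eta$. So the weights are uniformly integrable.

For products, let $D$ be the product of a mover's earlier weights and $r$ the next weight. Then $\E[Dr;D>L]\leq\E[D;D>L]$ by \eqref{eq:mass}, and $Dr\leq Lr$ elsewhere. Uniform integrability follows by induction.

For the third claim, at a player's cell both quantities vanish outside $\Phi^j_c$. Their $L^1$ norms are therefore bounded by a multiple of $\E[B^j_c;\Phi^j_c]$. By \eqref{eq:monotone}, this is at most $C\sum_{c'}\delta^j_{c'}\to0$. At the cell $0$ the error is at most $\delta^j_0$, and at nature's other cells it is zero.
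\end{proof}

\subsubsection{Step V}

From now on we use the modified forecasts. Apply Lemma \ref{lem:compact} to the lists of all $\alpha^j_v$, $x^j_e$, $\bar x^j_{c,e}$, and $r^j_{c,e}\in[0,\infty]$, over all views. For Part 2, arrange also that every ratio $\omega^j_h/\kappa^j_c$ with $h\in H(c,e)$ converges. Denote the limit list by $(\alpha,x,\bar x,r)$.

Uniform integrability gives $r^j_{c,e}\rightsquigarrow r_{c,e}$. Hence \eqref{eq:mass} passes to the limit, as does the condition that $\bar x_{c,e}=x_e$ for $k\in R$. So we obtain a scheme and forecasts. At a choice, the limit scheme selects the tag $v$ for sure, and each tremble tag has value $\xi_k$.

Since $\psi^j\to\psi$ in $L^1$ and continuous functions are dense in $L^1$, we have $\psi^j\rightsquigarrow\psi$. It follows that $A^j_{c,e}\rightsquigarrow A_{c,e}$ and $B^j_c\rightsquigarrow B_c$. In Part 1, these limits are given by \eqref{eq:AB} for the limit scheme. In Part 2 they are given by the same formula, with the product of move probabilities in $p_h$ replaced by $\lim_j\omega^j_h/\kappa^j_c$. Lemma \ref{lem:modified} and joint convergence in law yield
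\begin{equation}\label{eq:bayes}
r_{c,e}=A_{c,e}/B_c\quad\text{and}\quad\bar x_{c,e}=x_e\qquad\text{almost surely on }\{B_c>0\}.
\end{equation}

\begin{lemma}\label{lem:limit}
Almost surely $\Delta_v=0$. Almost surely on $\{B_0>0\}$, we have $M_v>0$.
\end{lemma}

\begin{proof}
We first show that $Q^j_v(a)\rightsquigarrow Q_v(a)$ for each $a$. Make three approximations in \eqref{eq:bellman}. Truncate at a large depth $d$. Restrict $n$'s later choices to fine finite nets, independent of $j$. Finally, cap every weight at a large constant, and use $q_h$ and nature's unrounded values.

The first error is at most $\varepsilon_d$. The second is small by uniform continuity of the finitely many $\hat u_h$. By induction on \eqref{eq:bellman}, the $L^1$ norm of the third is at most the sum over leaves of the expected change in $D_h\hat u_h$, maximized over $n$'s choices. Since $\E_RD^m_h\leq1$, capping reduces $\E D_h$ by at most the sum of the reductions in the $\E D^m_h$. These are small uniformly in $j$ by Lemma \ref{lem:modified}, and small in the limit by monotone convergence. Lemma \ref{lem:copies} applies to the resulting recursion, which proves the claim.

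By the common modulus of continuity, $\Delta^j_v$ and $\Delta_v$ are uniformly approximated by one continuous function of finitely many values of $Q_v$ and of $\alpha_v$ or $x_v$. So $\Delta^j_v\rightsquigarrow\Delta_v$. Regret is nonnegative, and \eqref{eq:regret} gives $\Delta_v=0$.

For the second statement, we select a node $h\in v$ and a function $p\geq0$. In Part 1, on $\{B_0>0\}$ some $h\in v$ has $\E_Rp_h>0$, and we take $p=p_h$. In Part 2, take $p=\psi$ and a node $h\in v$ that maximizes $\omega^j_h$ for infinitely many $j$. Since $\kappa^j_c\leq\sum_{h'\in v}\omega^j_{h'}$, we have $\lim_j\omega^j_h/\kappa^j_c\geq1/|v|$ for every cell $c$ of another mover before $h$.

In both cases $\E_Rp>0$, and for each move $(c,e)$ of another mover before $h$, $A_{c,e}$ is at least a positive multiple of $\E_{R\cup S^+(c)}\,p$. By \eqref{eq:bayes}, all these weights are positive almost surely on $\{p>0\}$. Hence $\E_RD^m_h>0$ for every $m$, and $M_v\geq\prod_m\E_RD^m_h>0$.
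\end{proof}

\subsubsection{Step VI}

Fix Borel versions of all the functions above, with \eqref{eq:bayes} holding wherever the ratios define a probability density. Call $(v,V_R)$ \textbf{regular} if $B_0>0$ and all the preceding almost-sure statements hold conditionally on $V_R$. The second condition removes only a Borel null set.

At an information set that corresponds to a regular pair, the player follows the limit scheme and holds the limit forecast. By Lemma \ref{lem:limit}, this forecast reaches her information set with positive probability, and her action almost surely maximizes $Q_v$. Her self-conjecture continues optimally, as in Step II. So she is locally rational.

At any other information set $I$, with outline information set $J$, use a fixed node $h\in J$. The player conjectures that the others take the actions leading to $h$, give the variables in $O(J)$ their observed values, and otherwise take fixed default actions. This conjecture is coarse and reaches $I$ for sure. Her pure continuation plans form a compact metric space, and her payoff is jointly continuous in the plan and the observed values. Let her follow a Borel selection of optimal plans. We now have a locally rational assessment, with profile $\sigma$.

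\emph{Part 1.} Under the limit scheme, $B_0$ is the density of $V_R$ on plays that reach $v$. So irregular pairs have probability zero. By induction on depth, $\sigma$ generates the same distribution of play as the scheme. By \eqref{eq:bayes} and Step II, the assessment is cursed-plausible. It is therefore a WPCE.

\emph{Part 2.} Consider the scheme that combines the constant probabilities $\alpha^j_v$ with the \emph{limit} values $x_e$. Let $\sigma^j$ follow this scheme at regular pairs. Elsewhere, let $\sigma^j$ mix $\sigma$ with a fixed full-support distribution, putting weight $1/j$ on the latter.

At each information set, the $\sigma^j(I)$ are mixtures of the same finitely many distributions, with positive convergent weights. So they have the same null sets and converge to $\sigma(I)$ in total variation. They also have full support. At a regular choice this is because the tremble tag plays $\xi_k$, while the independent variable $\zeta_k$ can put the message in any rational interval.

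Here $B_0>0$ exactly when $\E_R\psi>0$. Hence irregular pairs are null under each of these schemes, and $\sigma^j$ generates the same distribution of play as its scheme. Let $\tilde A^j_{c,e}$ and $\tilde B^j_c$ be the quantities \eqref{eq:AB} for that scheme, divided by $\kappa^j_c$. They are finite linear combinations of fixed integrable functions, with coefficients $\omega^j_h/\kappa^j_c$. The limits of these coefficients define $A_{c,e}$ and $B_c$. Moreover, $\tilde B^j_c$ and $B_c$ are positive on the same set, namely $\{\E_{R\cup S(c)}\psi>0\}$.

At regular pairs, give the $j$th assessment the weights $\tilde A^j_{c,e}/\tilde B^j_c$ on this set. In every other respect, give it the conjectures of the limit assessment. These conjectures reach the information set with positive probability, because their weights are positive wherever the limit weights are. They are cursed-plausible with $\sigma^j$ by Step II. Their densities converge in $L^1$ to those in \eqref{eq:bayes}, so the conjectured action distributions converge in total variation. The limit assessment is therefore cursed-consistent, and it is an SCE. \qed

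\end{document}
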